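\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}

\title{LARK: A Quasi-Polynomial Approximation Scheme for the Bayes Regret of $k$-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of policies for the Bayesian Bernoulli bandit with $k$ actions and $n$ rounds. The optimal policy solves a dynamic program whose size is exponential in $k$, and approximating its total reward says little about its regret. We show that the optimal Bayes regret can be matched to within a factor $1+\eps$ in quasi-polynomial time, for every $k$ and $n$. This holds when the actions have Beta priors with arbitrary integer parameters, and when they share one arbitrary prior. For arbitrary independent priors, we obtain the same factor, up to an additive $1/n$, in time $(k/\eps)^{O(k)}\poly(n)$. Our main tool is a two-way simulation between the bandit and a game played on a sparse lattice of sufficient statistics. It preserves the regret of any policy on every instance, up to a factor close to one and a negligible additive term.
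\end{abstract}

\section{Introduction}
The finite-horizon Bayesian bandit is one of the oldest problems in sequential learning \citep{Bellman1956, Bradt1956}. An agent holds a prior on the success probability of each of $k$ actions, and wants to collect as many successes as possible in $n$ rounds. There is a best policy for this task, and its Bayes regret measures the unavoidable cost of learning under that prior.

However, this policy is expensive to compute. Without geometric discounting, it is generally not an index policy \citep{Berry1985}, and backward induction visits $\binom{n+2k}{2k}$ states. Symmetry does not remove the difficulty. With identical priors, at least $(n^2/4k^3)^k$ states remain after relabelling the actions, which is $2^{\Omega(n^{2/3})}$ for $k\approx n^{2/3}/2$.

We therefore ask whether one can come arbitrarily close to the optimal \emph{regret} without exponential computation. To our knowledge, this was open even for uniform priors. We give a positive answer for the classical Beta--Bernoulli model and for every common prior.

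\subsection{Related Work}
Previous work avoids the dynamic program in two main ways: approximating the reward or passing to a limit.

\emph{Reward approximations} usually round a linear programming relaxation. This gives a factor $8$ \citep{Farias2011}, improved to $2+\eps$ by \citet{Guha2013}. \citet{Ma2018} and \citet{Guha2026} treat more general or related objectives, and \citet{Fu2018} give approximation schemes for stochastic programs in which each item is used once. Guarantees of this kind do not control the regret. For smooth priors on a few actions, the optimal reward is linear in $n$ while the optimal regret is of order $\ln^2 n$ \citep{Lai1987}. Even a $(1-\eps)$ fraction of the optimal reward therefore permits linear regret.

\emph{Limiting analyses} identify the optimal regret in particular regimes. These include a fixed prior and number of actions with $n\to\infty$ \citep{Lai1987}, infinitely many actions \citep{Berry1997, Bonald2013}, and diffusion scalings \citep{Zhu2022}. They do not give a ratio that holds uniformly over the priors, $k$ and $n$.

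Some constant ratios are available. \citet{Guha2014} show that, with two actions, Thompson sampling is within a factor $2$ of optimal for the number of suboptimal plays. For the regret itself, the index policy of \citet{Gittins1979} with discount $2^{-1/n}$ is within a factor $4$. Its regret over $n$ rounds is at most twice its discounted regret, which it minimises, and restarting the optimal policy every $n$ rounds has discounted regret at most twice the optimum. Comparisons of this type appear in \citet{Goel2009}.

Our analysis builds on the queue simulation introduced for delayed feedback by \citet{Joulani2013}; see also \citet{Mandel2015}. As in \citet{Howson2024}, we transfer regret by comparing real and simulated play counts for each action. Geometrically growing blocks go back to UCB2 \citep{Auer2002}. Our Fourier estimate is a binomial analogue of lattice smoothing \citep{Micciancio2007}.

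\subsection{Contributions}
We introduce LARK, a \emph{lattice approximation of the regret for $k$-armed bandits}, and prove the following results.
\begin{itemize}
\item Theorem \ref{thm:main} reduces any Bernoulli bandit with independent priors to a dynamic program in which each action has only polylogarithmically many relevant states.
\item With an arbitrary common prior, this gives a $(1+\eps)$-approximation of the optimal Bayes regret in quasi-polynomial time (Corollary \ref{cor:common}). With arbitrary distinct priors, it removes $k$ from the exponent of $n$ (Corollary \ref{cor:fpt}).
\item Theorem \ref{thm:beta} gives a quasi-polynomial $(1+\eps)$-approximation when every action has its own Beta prior. The additional ingredient is a stability result, which lets us round all $k$ priors at a precision that depends only polylogarithmically on $k$.
\end{itemize}
We do not obtain a polynomial-time scheme for general $k$. For $k$ unrelated priors outside the Beta family, our running time remains exponential in $k$.

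\section{Problem Setting}
There are $k\ge2$ actions and $n\ge2$ rounds. In each round, a policy chooses an action based on its past observations and receives a reward.

\begin{assumption}\label{ass:model}
The means $\mu_a\in[0,1]$ are drawn independently from known priors $P_a$. Given $\mu$, every play of action $a$ returns an independent Bernoulli reward with mean $\mu_a$.
\end{assumption}

\begin{assumption}\label{ass:input}
The first $n+1$ moments of each prior are given as input.
\end{assumption}

We measure time in arithmetic operations. Sampling from an explicit one-dimensional distribution, or computing one of its quantiles, counts as one operation. We write $\bar p=\min\{p,1-p\}$, and $\kl$ denotes the Bernoulli relative entropy.

\subsection{Measuring Performance}
Let $\mu_\star=\max_a\mu_a$, $\Delta_a=\mu_\star-\mu_a$ and $\Delta_{\max}=\max_a\Delta_a$. Let $T_a$ be the number of plays of action $a$. The regret of a policy $\pi$ on the instance $\mu$, and its Bayes regret under $P=\prod_aP_a$, are
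$$
R(\pi,\mu)=\sum_a\Delta_a\,\E[T_a\mid\mu],\qquad \BR(\pi,P)=\E_{\mu\sim P}\,R(\pi,\mu).
$$
We omit $P$ when it is clear. Our benchmark is $\BR^\star=\min_\pi\BR(\pi)$.

\section{A Lattice Reduction}
After $t$ plays, the number of successes of an action typically ranges over about $\sqrt t$ values. We want to keep only polylogarithmically many of them. Rounding to the nearest grid point would distort the likelihood. Instead, LARK collects slightly more rewards than it needs, and discards some so that the remaining total lies on a lattice. The residue of a binomial variable carries almost no information about its mean, so the retained data have almost exactly the usual likelihood.

\subsection{The Lattice Game}
Fix $\eps\in(0,1/6]$ and $L\ge1+\ln n$. Each action holds a \emph{record} $z=(t,s)$ of plays and successes, initially $(0,0)$. For a record, define
$$
v=\min\{s,t-s\},\qquad m=\max\{1,\lfloor\eps t\rfloor\},\qquad w=\lfloor\eps m\rfloor,
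$$
$$
I(z)=\big\{p\in[0,1]:\ |s-tp|\le2L+\sqrt{2Lv}\big\}.
$$
Here $m$ is the length of the next block, $w$ is its padding, and $I(z)$ is a confidence interval. The \emph{spacing} $h$ is the largest of $1,2,4,\dots$ with $16Lh^2\le\eps^2v$, or $h=1$ if there is none.

An outcome $x\in\{0,\dots,m\}$ leads to the record $(t+m,s+x)$, whose value of $v$ we denote by $v'$. The outcome is \emph{admissible} if:
\begin{itemize}
\item[(A1)] $h$ divides $s+x$;
\item[(A2)] $h=1$ or $\min\{x,m-x\}\ge6Lh^2$;
\item[(A3)] $v'\le4v+12L$.
\end{itemize}
A record with $t\le n$ is \emph{reachable} if admissible outcomes lead to it from $(0,0)$.

The lattice game lasts $n$ rounds, and each round spent on action $a$ earns $\mu_a$. All actions are initially \emph{live}. The player repeatedly picks a live action $a$ and makes one of two moves.
\begin{itemize}
\item A \emph{blind move} spends one round on $a$ and reveals nothing.
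\item A \emph{block move} spends $m$ rounds on $a$, and is allowed if that many remain. It reveals each admissible outcome $x$ with probability $\kappa_{\mu_a}(x\mid z)$, where
\begin{equation}\label{eq:kernel}
\kappa_p(x\mid z)=\frac{h}{1+ne^{-L}}\binom mx p^x(1-p)^{m-x}.
\end{equation}
With the remaining probability the outcome is $\bot$, and all remaining rounds are spent on $a$.
\end{itemize}
After an admissible outcome, the record is updated. Let $b$ be a live action whose interval has the largest left endpoint. Every live action whose interval lies strictly below this endpoint is \emph{retired}, and $b$ is called its \emph{heir}. Thus, the intervals of the live actions always share a point.

The \emph{summary} of a position consists of the number of remaining rounds and the multiset of (prior, record) pairs of the live actions. We write $\tilde R(\xi,\mu)$ for the regret of a strategy $\xi$ in this game. Algorithm \ref{alg:lark} solves the game and then plays it using real rewards.

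\begin{algorithm}[t]\caption{LARK}\label{alg:lark}
\begin{algorithmic}
\STATE Compute a Bayes-optimal strategy $\xi$ for the lattice game by backward induction on summaries.
\WHILE{fewer than $n$ real plays have been made}
\STATE Obtain the next move from $\xi$, on action $a$ with record $(t,s)$.
\IF{the move is blind}
\STATE Play $a$ once and ignore the reward.
\ELSE
\STATE Play $a$ a total of $m+w$ times, stopping if the horizon is reached.
\STATE Choose $m$ of these plays uniformly, subject to their total reward $x$ satisfying (A1).
\STATE Report $x$ to the game, or $\bot$ if no choice exists or $x$ is inadmissible.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
Our first lemma shows that the game is well defined, and that its blocks and real rewards can simulate each other.

\begin{lemma}\label{lem:sim}
Let $p\in[0,1]$, and let $z$ be a record with $t+m\le n$.
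\begin{itemize}
\item[(a)] The probabilities in \eqref{eq:kernel} sum to at most one.
\item[(b)] In the game, an action with mean $p$ ever holds a record whose interval misses $p$ with probability at most $(n+1)^2e^{-L}$.
\end{itemize}
If $p\in I(z)$, then the following hold up to total variation distance $O(n^2e^{-L})$.
\begin{itemize}
\item[(c)] The outcome reported by LARK has the distribution of the outcome in the game.
\item[(d)] Draw an outcome $x$ from the game, shuffle $x$ ones and $m-x$ zeros, and keep the first $m-w$ entries. The result, taken to be $\bot$ if the outcome is $\bot$, is a sequence of independent Bernoulli variables with mean $p$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:sim}.
\end{proof}

Next, we run an arbitrary bandit policy inside the game. For now, we let the player see rewards of retired actions for free. The proof of Theorem \ref{thm:main} shows that this has no value to a Bayesian player.

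\begin{lemma}\label{lem:queue}
For every policy $\pi$, there is a strategy $\xi$ with free samples of retired actions such that, for all $\mu$,
$$
\tilde R(\xi,\mu)\le\frac{1+\eps}{1-\eps}\,R(\pi,\mu)+O(kn^4e^{-L})\,\Delta_{\max}.
$$
\end{lemma}
\begin{proof}
The strategy keeps a queue for each action. When $\pi$ requests action $a$, there are three cases.
\begin{itemize}
\item If the queue of $a$ is not empty, its first entry is removed and given to $\pi$.
\item If the queue is empty and $a$ is live, the strategy makes a block move, enqueues the $m-w$ entries from Lemma \ref{lem:sim}(d), and serves the request. If the block does not fit, it makes blind moves on $a$ until the game ends.
\item If the queue is empty and $a$ is retired, the strategy gives $\pi$ a free sample. It then follows heirs from $a$ until it reaches a live action, and makes a blind move there.
\end{itemize}
The rounds used are never fewer than the requests served, so the game ends by the $n$-th request.

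Couple each enqueued block with fresh independent Bernoulli rewards. By Lemma \ref{lem:sim}(b) and (d), outside an event of probability $O(kn^3e^{-L})$, every coupling succeeds and every interval contains its mean. In that case, the requests form a prefix of a run of $\pi$ on the real bandit, and every heir has a larger mean than the action it replaces.

Suppose that the last block of $a$, complete or not, starts from a record with $t$ plays. By then, $\pi$ has consumed at least $(1-\eps)t$ queued rewards of $a$ and has made one further request. The rounds spent on blocks of $a$ number at most
$$
t+m\le(1+\eps)t+1\le\frac{1+\eps}{1-\eps}\big((1-\eps)t+1\big).
$$
Each later request for $a$ costs at most $\Delta_a$. Summing over actions gives the first term. On the exceptional event, the regret is at most $n\Delta_{\max}$.
\end{proof}

\begin{lemma}\label{lem:execute}
If LARK executes the strategy $\xi$, then for all $\mu$,
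$$
R(\mathrm{LARK},\mu)\le(1+\eps)\tilde R(\xi,\mu)+O(kn^4e^{-L})\,\Delta_{\max}.
$$
\end{lemma}
\begin{proof}
By Lemma \ref{lem:sim}(b) and (c), we can couple the reported outcomes with a run of the game outside an event of probability $O(kn^3e^{-L})$. A block of $m$ game rounds uses $m+w\le(1+\eps)m$ real plays of the same action, and a blind move uses one. In particular, the real horizon is reached no later than the end of the game.
\end{proof}

The final lemma shows that the game is small.

\begin{lemma}\label{lem:count}
For every $y\in[0,1]$, at most $D=O(\eps^{-2}L\ln n)$ reachable records $z$ satisfy $y\in I(z)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:count}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:model} and \ref{ass:input} hold, and that the actions form groups of sizes $k_1,\dots,k_G$ with a common prior in each group. For $\eta\in(0,1)$, LARK with $L=\ln(kn^4/\eta)+O(1)$ satisfies
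$$
\BR(\mathrm{LARK})\le(1+4\eps)\BR^\star+\eta\,\E[\Delta_{\max}],
$$
and runs in time $\poly(k,n)\prod_{j=1}^G\binom{k_j+D}{D}$, where $D=O(\eps^{-2}L\ln n)$.
\end{theorem}
\begin{proof}
By \eqref{eq:kernel}, any sequence of outcomes leading to the record $(t,s)$ has likelihood proportional to $p^s(1-p)^{t-s}$. Hence, given any history of the game without $\bot$, the means are independent, and a live action has posterior proportional to $p^s(1-p)^{t-s}P_a(dp)$. Free samples of retired actions do not change this.

The expected reward of a move, including the rounds forced by $\bot$, and the distribution of the next summary therefore depend only on the current summary. Both can be computed from the given moments. By backward induction, some strategy that uses only the summary maximises the expected reward, even among strategies with free samples. It also minimises the Bayes regret, since $n\E[\mu_\star]$ does not depend on the strategy.

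Apply Lemma \ref{lem:queue} to a Bayes-optimal policy and Lemma \ref{lem:execute} to this strategy, and integrate over the prior. The regret bound follows because $(1+\eps)^2/(1-\eps)\le1+4\eps$.

It remains to count summaries. There are $n+1$ choices for the remaining rounds, and at most $(n+1)^2$ for the largest left endpoint $y$. Every live interval contains $y$. By Lemma \ref{lem:count}, the live actions of group $j$ form a multiset of at most $k_j$ records from a list of $D$, which leaves $\binom{k_j+D}{D}$ choices. Each step of the induction takes $\poly(k,n)$ time.
\end{proof}

\section{Instances of LARK}
We now apply Theorem \ref{thm:main} to three families of priors, rescaling $\eps$ by a constant where needed.

\subsection{A Common Prior}
When the actions share a prior, the additive term can be absorbed however small the optimal regret is.

\begin{corollary}\label{cor:common}
If all actions have the same prior, then LARK achieves $\BR\le(1+\eps)\BR^\star$ in time
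$$
\exp\Big(O\big(\eps^{-2}\,\ln k\,\ln n\,\ln(kn/\eps)\big)\Big).
$$
\end{corollary}
\begin{proof}
The first round of any policy has expected regret at least $\E(\mu_2-\mu_1)_+$. Hence
$$
\E[\Delta_{\max}]\le\sum_{a,b}\E(\mu_a-\mu_b)_+\le k^2\BR^\star.
$$
Take $\eta=\eps/k^2$ and use $\binom{k+D}{D}\le(k+1)^D$.
\end{proof}
The prior needs no density, and it may depend on $k$ and $n$.

\subsection{Arbitrary Independent Priors}
\begin{corollary}\label{cor:fpt}
For arbitrary independent priors, LARK achieves $\BR\le(1+\eps)\BR^\star+1/n$ in time $(k/\eps)^{O(k)}\poly(n)$, where the degree of the polynomial is an absolute constant.
\end{corollary}
\begin{proof}
Take $G=k$ and $\eta=1/n$. The product in Theorem \ref{thm:main} is $(D+1)^k$ with $D=O(\eps^{-2}\ln^2(kn))$. Finally, $(\ln x)^{2k}\le(2k)!\,x$ for $x\ge1$.
\end{proof}
In comparison, exact backward induction has order $n^{2k}$ states for fixed $k$.

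\subsection{Beta Priors}
With a different Beta prior on each action, we would like to round the priors into a few groups. The obstacle is that many small changes can move the product prior by almost one in total variation. The next lemma shows that the regret is stable nevertheless.

Define the \emph{core} of $\mathrm{Beta}(\alpha,\beta)$ as $B=\{x:N\kl(\alpha/N,x)\le L\}$, where $N=\alpha+\beta$.

\begin{lemma}\label{lem:transfer}
There is an absolute constant $c$ with the following property. Let $\alpha,\beta\ge1$, $L\ge c\ln(knN)$ and $0<\delta\le L^{-c}$. Let $\rho$ be $\mathrm{Beta}(\alpha,\beta)$ conditioned on its core. Let $P$ and $P'$ be product priors that agree outside a set $C$ of $M\ge2L$ actions, and suppose that for $a\in C$,
$$
\frac{dP_a}{d\rho},\ \frac{dP'_a}{d\rho}\in[1/2,2],\qquad\frac{dP'_a}{dP_a}\in[1-\delta,1+\delta].
$$
Then any policy $\pi$ can be converted, with polynomial expected overhead, into a policy $\pi'$ with
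$$
\BR(\pi',P')\le(1+\delta L^c)\BR(\pi,P)+e^{-\Omega(L)}.
$$
\end{lemma}
\begin{proof}
We hide a random $\delta$ fraction of $C$ from $\pi$ and substitute simulated actions, so that $\pi$ faces exactly the prior $P$. Appendix \ref{app:transfer} charges the cost of the hidden and simulated actions to the regret of $\pi$.
\end{proof}

\begin{theorem}\label{thm:beta}
Let $P_a=\mathrm{Beta}(\alpha_a,\beta_a)$ with positive integer parameters and $\alpha_a+\beta_a\le N_{\max}$. For every $\eps\in(0,1)$, a policy with $\BR\le(1+\eps)\BR^\star$ can be computed and run in expected time
$$
\exp\Big(\big(\eps^{-1}\ln(knN_{\max})\big)^{O(1)}\Big).
$$
For real parameters $\alpha_a,\beta_a\ge1$, the same holds with an additive $\eta\in(0,1)$ in the regret and $\ln(knN_{\max}/\eta)$ in the running time.
\end{theorem}
\begin{proof}
We round the priors into polylogarithmically many groups, apply Theorem \ref{thm:main}, and use Lemma \ref{lem:transfer} in both directions. See Appendix \ref{app:beta}.
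\end{proof}
Beta priors are closed under Bayesian updating, so the theorem also applies after any initial data have been observed.

\section{Conclusion}
The optimal Bayes regret of a Bernoulli bandit can be approximated to any constant precision in quasi-polynomial time, both for Beta priors and for an arbitrary common prior. In particular, when the parameters are given in unary, a constant-factor hardness result for these problems would place NP in randomised quasi-polynomial time, up to the usual passage from arithmetic to bit operations. We have not optimised the exponents, and the algorithm is not intended to be practical.

The main remaining question is whether a polynomial-time scheme exists. It is also open whether our guarantee extends to arbitrary independent priors in quasi-polynomial time, and to other reward distributions.

\begin{thebibliography}{99}
\bibitem[Auer et~al.(2002)]{Auer2002} P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 2002.
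\bibitem[Bellman(1956)]{Bellman1956} R.~Bellman. A problem in the sequential design of experiments. \emph{Sankhy\=a}, 1956.
\bibitem[Berry and Fristedt(1985)]{Berry1985} D.~Berry and B.~Fristedt. \emph{Bandit Problems}. Chapman and Hall, 1985.
\bibitem[Berry et~al.(1997)]{Berry1997} D.~Berry, R.~Chen, A.~Zame, D.~Heath and L.~Shepp. Bandit problems with infinitely many arms. \emph{Annals of Statistics}, 1997.
\bibitem[Bonald and Prouti\`ere(2013)]{Bonald2013} T.~Bonald and A.~Prouti\`ere. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. \emph{NeurIPS}, 2013.
\bibitem[Bradt et~al.(1956)]{Bradt1956} R.~Bradt, S.~Johnson and S.~Karlin. On sequential designs for maximizing the sum of $n$ observations. \emph{Annals of Mathematical Statistics}, 1956.
\bibitem[D\"umbgen(1998)]{Dumbgen1998} L.~D\"umbgen. New goodness-of-fit tests and their application to nonparametric confidence sets. \emph{Annals of Statistics}, 1998.
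\bibitem[Farias and Madan(2011)]{Farias2011} V.~Farias and R.~Madan. The irrevocable multiarmed bandit problem. \emph{Operations Research}, 2011.
\bibitem[Fu et~al.(2018)]{Fu2018} H.~Fu, J.~Li and P.~Xu. A PTAS for a class of stochastic dynamic programs. \emph{ICALP}, 2018.
\bibitem[Gittins(1979)]{Gittins1979} J.~Gittins. Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society B}, 1979.
\bibitem[Goel et~al.(2009)]{Goel2009} A.~Goel, S.~Khanna and B.~Null. The ratio index for budgeted learning, with applications. \emph{SODA}, 2009.
\bibitem[Guha(2026)]{Guha2026} S.~Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156, 2026.
\bibitem[Guha and Munagala(2013)]{Guha2013} S.~Guha and K.~Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.
\bibitem[Guha and Munagala(2014)]{Guha2014} S.~Guha and K.~Munagala. Stochastic regret minimization via Thompson sampling. \emph{COLT}, 2014.
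\bibitem[Howson et~al.(2024)]{Howson2024} B.~Howson, S.~Filippi and C.~Pike-Burke. QuACK: A multipurpose queuing algorithm for cooperative $k$-armed bandits. arXiv:2410.23867, 2024.
\bibitem[Joulani et~al.(2013)]{Joulani2013} P.~Joulani, A.~Gy\"orgy and C.~Szepesv\'ari. Online learning under delayed feedback. \emph{ICML}, 2013.
\bibitem[Lai(1987)]{Lai1987} T.~L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics}, 1987.
\bibitem[Lov\'asz and Vempala(2007)]{Lovasz2007} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 2007.
\bibitem[Ma(2018)]{Ma2018} W.~Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. \emph{Mathematics of Operations Research}, 2018.
\bibitem[Mandel et~al.(2015)]{Mandel2015} T.~Mandel, Y.-E. Liu, E.~Brunskill and Z.~Popovi\'c. The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. \emph{AAAI}, 2015.
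\bibitem[Micciancio and Regev(2007)]{Micciancio2007} D.~Micciancio and O.~Regev. Worst-case to average-case reductions based on Gaussian measures. \emph{SIAM Journal on Computing}, 2007.
\bibitem[Zhu et~al.(2022)]{Zhu2022} Y.~Zhu, Z.~Izzo and L.~Ying. Continuous-in-time limit for Bayesian bandits. arXiv:2210.07513, 2022.
\end{thebibliography}

\appendix
\section{Missing Proofs}
We use two standard Chernoff bounds for a sum $X$ of independent Bernoulli variables:
\begin{equation}\label{eq:chernoff}
\PP(X\le\E X/2)\le e^{-\E X/8},\qquad\PP(X\ge r)\le2^{-r}\quad\text{for }r\ge6\,\E X.
\end{equation}
We also use $\kl(q,p)\ge(p-q)^2/(2\max\{p,q\})$, together with the same bound for $1-q$ and $1-p$. With $d=|s-tp|$ and $v=\min\{s,t-s\}$, these give $t\,\kl(s/t,p)\ge d^2/(2(v+d))$. Consequently,
\begin{equation}\label{eq:kl}
t\,\kl(s/t,p)\le L\quad\Longrightarrow\quad|s-tp|\le2L+\sqrt{2Lv}.
\end{equation}
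Finally, $|t\bar p-v|\le|s-tp|$ and $\sqrt{2Lv}\le v/2+L$, so
\begin{equation}\label{eq:uv}
p\in I(z)\quad\Longrightarrow\quad|t\bar p-v|\le|s-tp|\le v/2+3L.
\end{equation}

\subsection{Proof of Lemma \ref{lem:sim}}\label{app:sim}
All congruences in this subsection are modulo $h$.

\begin{lemma}\label{lem:fourier}
Let $X\sim\mathrm{Bin}(m,p)$ and $Y\sim\mathrm{Bin}(w,p)$ be independent, with $m\ge w$. If $h=1$ or $w\bar p\ge Lh^2$, then for all integers $r$ and $y$,
$$
|h\,\PP(Y\equiv r)-1|\le he^{-L},\qquad|h\,\PP(X\equiv r,\,X+Y=y)-\PP(X+Y=y)|\le he^{-L}.
$$
\end{lemma}
\begin{proof}
The case $h=1$ is trivial. We have $|1-p+pe^{i\theta}|^2=1-4p(1-p)\sin^2(\theta/2)$. If $\theta$ is at distance at least $\pi/h$ from $2\pi\mathbb Z$, then $|\sin(\theta/2)|\ge1/h$. At such $\theta$, the characteristic functions $\phi_X$ and $\phi_Y$ have modulus at most $\exp(-2wp(1-p)/h^2)\le e^{-L}$. Fourier inversion gives
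\begin{align*}
h\,\PP(Y\equiv r)&=\sum_{j=0}^{h-1}e^{-2\pi ijr/h}\phi_Y(2\pi j/h),\\
h\,\PP(X\equiv r,\,X+Y=y)&=\sum_{j=0}^{h-1}\frac{e^{-2\pi ijr/h}}{2\pi}\int_0^{2\pi}e^{-i\theta y}\phi_X(\theta+2\pi j/h)\phi_Y(\theta)\,d\theta.
\end{align*}
The terms with $j=0$ equal $1$ and $\PP(X+Y=y)$, respectively. For $j\ne0$, the angle $2\pi j/h$ is at distance at least $2\pi/h$ from $2\pi\mathbb Z$. One of $\theta$ and $\theta+2\pi j/h$ is therefore at distance at least $\pi/h$. Each of these terms has modulus at most $e^{-L}$.
\end{proof}

Below, $X$ and $Y$ are as in Lemma \ref{lem:fourier}, and we use $h\le n$.

\paragraph{Part (a).} The claim is clear for $h=1$. Let $h\ge2$. If $m\bar p\ge Lh^2$, the first bound of Lemma \ref{lem:fourier}, applied to $X$, gives $h\,\PP(X\equiv-s)\le1+ne^{-L}$. Otherwise, \eqref{eq:chernoff} shows that $X$ satisfies (A2) with probability at most $2^{-6Lh^2}\le1/h$.

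\paragraph{Part (b).} Generate all blocks of the action in advance. The probability of visiting $z=(t,s)$ is $c_zp^s(1-p)^{t-s}$, where $c_z$ does not depend on $p$. By (a), this is at most one when $p=s/t$. For general $p$, it is therefore at most $e^{-t\,\kl(s/t,p)}$. By \eqref{eq:kl}, this is at most $e^{-L}$ when $p\notin I(z)$. Summing over records proves the claim.

\paragraph{Parts (c) and (d).} Let $p\in I(z)$ and $u=t\bar p$. We first show that (A2) and (A3) rarely fail for $X$.

Suppose $h\ge2$. Then $v\ge64L/\eps^2$, so $m\ge\eps t/2$ and $w\ge\eps m/2$. Also, $u\ge v/4$ by \eqref{eq:uv}. Hence
$$
m\bar p\ge\eps v/8\ge2Lh^2/\eps\ge12Lh^2,\qquad w\bar p\ge Lh^2.
$$
Thus Lemma \ref{lem:fourier} applies, and \eqref{eq:chernoff} shows that (A2) fails with probability at most $2e^{-L}$.

For (A3), let $h$ be arbitrary and assume $p\le1/2$ by symmetry. By \eqref{eq:uv}, $u\le3v/2+3L$ and $s\le2v+6L$. Since $6mp\le u+3$, we have $X\le u+3L$ except with probability $e^{-L}$. In that case, $v'\le s+X\le4v+12L$.

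Define the measure $\lambda(x)=h\,\PP(X=x)\,1\{x\equiv-s\}$. Its mass is at most $2$, so the preceding bounds give
\begin{equation}\label{eq:lambda}
\sum_x|\lambda(x)-\kappa_p(x\mid z)|=O(ne^{-L}),
\end{equation}
where $\kappa_p$ is zero at inadmissible outcomes.

For (c), suppose that LARK observes $y$ successes in total. It then draws $x$ from the law of $X$ given $X+Y=y$ and $X\equiv-s$. Its output mixes these laws with weights $\PP(X+Y=y)$, whereas $\lambda$ mixes them with weights $h\,\PP(X\equiv-s,\,X+Y=y)$. By Lemma \ref{lem:fourier}, the weights differ by at most $(2n+1)ne^{-L}$ in total. This includes the values of $y$ for which no choice exists. Combining with \eqref{eq:lambda} proves (c).

For (d), apply the shuffle to $\lambda$. A string of length $m-w$ with $j$ ones receives its Bernoulli probability multiplied by $h\,\PP(Y\equiv-s-j)$. This factor is within $ne^{-L}$ of one. Combining with \eqref{eq:lambda} proves (d). \qed

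\subsection{Proof of Lemma \ref{lem:count}}\label{app:count}
The reachable values of $t$ increase by one until $t\ge2/\eps$, and by a factor of at least $1+\eps/2$ afterwards. There are therefore $O(\eps^{-1}\ln n)$ of them. Fix one, and let $u=t\bar y$.

Consider a reachable record $(t,s')$ whose interval contains $y$, and let $v'=\min\{s',t-s'\}$. By \eqref{eq:uv},
$$
2u/3-2L\le v'\le2u+6L.
$$
Hence $|s'-ty|=O(L+\sqrt{Lu})$. If $u\le100L$, this leaves $O(L)$ values of $s'$.

If $u>100L$, then (A3) shows that any predecessor record has $v\ge v'/4-3L\ge u/8$. Its spacing satisfies $16L(2h)^2>\eps^2v$, so $h>\eps\sqrt{u/L}/23$. Spacings are powers of two. By (A1), every such $s'$ is therefore divisible by the least of $1,2,4,\dots$ that exceeds $\eps\sqrt{u/L}/23$. This leaves $O(L/\eps)$ values. \qed

\section{Rounding Beta Priors}
In this appendix, $L$ is at least a large constant multiple of $\ln(knN)$. We call a quantity \emph{negligible} if it is $e^{-\Omega(L)}$. Multiplying by a fixed polynomial in $k$, $n$ and $L$ preserves this.

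\subsection{Properties of Beta Distributions}
Let $\theta\sim\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta\ge1$, and write
$$
N=\alpha+\beta,\qquad\nu=\alpha/N,\qquad v=\min\{\alpha,\beta\},\qquad\sigma=\sqrt v/N,\qquad K(x)=N\kl(\nu,x).
$$
The density is log-concave, with standard deviation at least $\sigma/\sqrt3$. A log-concave law has mass at least $1/e$ on each side of its mean, and density at most the reciprocal of its standard deviation \citep[Section 5]{Lovasz2007}. Therefore,
\begin{equation}\label{eq:mass}
\PP(\theta\le\nu)\ge1/e,\qquad\PP(\theta\ge\nu+\sigma/10)\ge1/6.
\end{equation}
We also use the tail bound of \citet{Dumbgen1998},
\begin{equation}\label{eq:tail}
\PP(K(\theta)>r)\le2e^{-r}.
\end{equation}
To verify it, write $\theta=U/(U+V)$ with independent Gamma variables. Apply the exponential Markov inequality to $(1-x)U-xV$ with parameter $(x-\nu)/(x(1-x))$. This bounds the tail beyond $x$ by $e^{-K(x)}$.

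On the core $B=\{K\le L\}$, inequality \eqref{eq:kl} gives
\begin{equation}\label{eq:core}
|x-\nu|\le4L\sigma,\qquad x(1-x)\le5Lv/N.
\end{equation}
Finally, for real $t$ and $s$, define the norm $\|(t,s)\|=|t|/N+6|s-t\nu|/\sqrt v$. We claim that
\begin{equation}\label{eq:lik}
\left|\ln\frac{x^s(1-x)^{t-s}}{\nu^s(1-\nu)^{t-s}}\right|\le\|(t,s)\|\max\{L,K(x)\}.
\end{equation}
The logarithm equals $(s-t\nu)\psi-t\,\kl(\nu,x)$, where $\psi=\operatorname{logit}x-\operatorname{logit}\nu$. As a function of $\psi$, the divergence $\kl(\nu,x)$ has second derivative $x(1-x)\ge e^{-|\psi|}\nu(1-\nu)$. Integrating twice gives $K(x)\ge v\min\{|\psi|,\psi^2\}/6$. Hence $|\psi|\le6\max\{L,K(x)\}/\sqrt v$, which proves \eqref{eq:lik}.

\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}
The real means are $\mu\sim P'$. Define
$$
\Gamma=\sigma+\Big(\max_{a\notin C}\mu_a-\nu\Big)_+,
$$
with $\Gamma=\sigma$ if $C$ contains every action. By \eqref{eq:core}, each action in $C$ has gap at most $8L\Gamma$.

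Let $\ell=\lfloor\log_2(M/L)\rfloor$, and define quantiles by $\PP(\theta\ge x_i)=2^{-i}$ for $0\le i\le\ell+1$. Call $\mu$ \emph{typical} if, for each such $i$, the number of $a\in C$ with $\mu_a\ge x_i$ lies between $M2^{-i}/8$ and $24M2^{-i}$. By \eqref{eq:chernoff} and \eqref{eq:tail}, atypical means have negligible probability under both $P$ and $P'$.

\paragraph{Testing an action.} For $1\le i\le\ell$, we construct \emph{test $i$} for an action $a\in C$. Except with probability $e^{-L}$, it accepts if $\mu_a\ge x_{i+1}$ and rejects if $\mu_a<x_i$. Given $\mu$, its expected regret is at most $L^{O(1)}N\Gamma$.

Suppose first that $\beta\le100L^2$. Since $\alpha\ge1$, the ratio $\PP(\theta\ge x)/(1-x)^\beta$ is non-decreasing. Hence $1-x_{i+1}\le2^{-1/\beta}(1-x_i)$. Playing until $O(\beta^2L)$ zeros appear estimates $1-\mu_a$ accurately enough to separate these rates. As $\Delta_a\le1-\mu_a$, the expected regret is at most the number of zeros. This suffices because $N\Gamma\ge1$.

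Suppose instead that $\beta>100L^2$. Then $1-\nu\ge10L\sigma$, so $z=\nu+5L\sigma$ satisfies $z(1-z)\ge v/(4N)$. By concavity, the derivative of the log-density on $(0,z]$ is at least
$$
\frac{\alpha-Nz}{z(1-z)}-\frac1z\ge-\frac{21L}{\sigma}.
$$
Integrating the density over an interval of length $\sigma/(21L)$ shows that the hazard rate is at most $60L/\sigma$ up to $\nu+4L\sigma$. All our quantiles lie below this point, so $x_{i+1}-x_i=\Omega(\sigma/L)$. By \eqref{eq:core} and Bernstein's inequality, $O(L^4N)$ plays suffice for the test. Each costs at most $8L\Gamma$.

\paragraph{The converted policy.} The policy $\pi'$ makes independent \emph{attempts} until $n$ real rounds have passed. An attempt places each $a\in C$ in a hidden set $S$, independently with probability $\delta$. For $a\in S$, it draws a virtual mean $\tilde\mu_a$ from
$$
Q_a=\big(P_a-(1-\delta)P'_a\big)/\delta,
$$
which is a probability measure with $Q_a\le2P_a$. All other actions have $\tilde\mu_a=\mu_a$. If a drawn mean exceeds $x_\ell$, the attempt aborts at once.

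Otherwise, the attempt runs $\pi$ on the instance $\tilde\mu$. Requests outside $S$ are served by real plays, and requests in $S$ by simulated rewards. An action in $C$ is \emph{fresh} until the plays and successes $(t,s)$ shown to $\pi$ first satisfy $\|(t,s)\|>1/(4L)$. It is \emph{stale} from then on. The attempt follows three further rules.
\begin{itemize}
\item When $\pi$ requests a fresh $a\in S$, the attempt plays $a$ and ignores the real reward.
\item When $a\in S$ becomes stale, let $i\ge1$ be minimal with $\tilde\mu_a\le x_i$. The attempt applies test $i$ to uniformly random actions in $C$ until one is accepted. It plays this substitute at every later request for $a$.
\item When more than half of $C$ first becomes stale, the attempt \emph{audits} $S$. It applies test $\ell$ to every action in $S$, and aborts if any is accepted.
\end{itemize}
Each request uses a real round, so an attempt that does not abort fills the horizon. We truncate each attempt at $n$ real rounds. The event that one of its tests errs then contributes negligible regret, and we disregard it below.

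\paragraph{The virtual run.} Imagine the run of $\pi$ continued for all $n$ requests, even if the attempt stops earlier. Since $\tilde\mu\sim P$, its expected regret is $R=\BR(\pi,P)$. Given $\tilde\mu$ and this run, each $a\in C$ belongs to $S$ with probability at most $2\delta$. Given also $S$, the hidden real means have their priors $P'_a\le2\rho$.

By \eqref{eq:lik}, a fresh action has posterior density in $[1/4,4]$ relative to $\rho$. This remains true when we also condition on the other virtual means. Let $F_a$ count the requests for $a$ made while it is fresh. We need two estimates:
\begin{align}
\E\Big[\Gamma\sum_{a\in C}F_a\Big]&\le O(R)+e^{-\Omega(L)},\label{eq:fresh}\\
\PP(a\text{ becomes stale}\mid\tilde\mu)&\le O(L^3/N)\,\E[F_a\mid\tilde\mu].\label{eq:stale}
\end{align}

For \eqref{eq:fresh}, inequality \eqref{eq:mass} shows that, except with negligible probability, at least two virtual means in $C$ are at least $\nu+\sigma/10$. At a fresh request for $a$, the event $\tilde\mu_a\le\nu$ has conditional probability at least $1/12$. When both events occur, the virtual gap of $a$ is at least $\Gamma/11$. Summing over requests gives \eqref{eq:fresh}.

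For \eqref{eq:stale}, inequality \eqref{eq:core} gives
$$
\|(t,s)\|\le25Lt/N+6|s-t\tilde\mu_a|/\sqrt v.
$$
Becoming stale therefore requires either $F_a>N/(200L^2)$, or $|s-t\tilde\mu_a|>\sqrt v/(48L)$ at $t=F_a$. Given $\tilde\mu$, this last deviation is a stopped martingale with second moment at most $(5Lv/N)\,\E[F_a\mid\tilde\mu]$. Markov's and Chebyshev's inequalities give \eqref{eq:stale}.

\paragraph{The regret of one attempt.} If $\pi$ requests $a$ and the attempt plays $b$, then
$$
\mu_\star-\mu_b\le(\tilde\mu_\star-\tilde\mu_a)+(\tilde\mu_a-\mu_b)_++(\mu_\star-\tilde\mu_\star)_+.
$$
The first term contributes at most $R$. We show that the other two terms, the searches and the audit each contribute at most $\delta L^{O(1)}R+e^{-\Omega(L)}$.

\emph{Simulated actions.} The second term is zero except at fresh requests in $S$, where it is at most $8L\Gamma$. Its expected total is at most $16\delta L\,\E[\Gamma\sum_aF_a]$, and \eqref{eq:fresh} applies.

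\emph{Hidden actions.} Let $H=\int(x-\tilde\mu_\star)_+\,\rho(dx)$. Given $\tilde\mu$ and the virtual run, the third term has expectation at most $4\delta MH$.

Before the audit, at least $M/4$ fresh actions differ from the requested action $a$. The virtual gap of $a$ is at least
$$
\sum_{j\ne a}\Big(\tilde\mu_j-\max_{j'\ne j}\tilde\mu_{j'}\Big)_+,
$$
because at most one summand is positive. Given the virtual history, each fresh $j$ contributes at least a quarter of the conditional expectation of $H$. The expected virtual gap is therefore at least $M/16$ times that expectation. Thus, the third term contributes at most $64\delta R$ before the audit.

After a passed audit, every hidden mean is below $x_{\ell+1}$. For typical $\tilde\mu$, we have $\tilde\mu_\star\ge x_{\ell+1}$, so the third term is then zero.

\emph{Searches.} Define $\varphi(x)=2^i$ on $(x_{i-1},x_i]$ for $1\le i\le\ell$, and $\varphi=0$ above $x_\ell$. Then $\int\varphi\,d\rho\le2\ell=O(L)$. For typical $\mu$, finding a substitute for $a$ takes $O(\varphi(\tilde\mu_a))$ tests in expectation. By \eqref{eq:stale}, the searches cost at most
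$$
\delta L^{O(1)}\sum_{a\in C}\E\big[\Gamma\,\varphi(\tilde\mu_a)F_a\big]\le\delta L^{O(1)}\,\E\Big[\Gamma\sum_{a\in C}F_a\Big].
$$
The inequality uses the posterior bound $4\rho$ at each fresh request, and the fact that $\Gamma$ depends only on means outside $C$. Now apply \eqref{eq:fresh}.

\emph{The audit.} Given $\tilde\mu$ and the virtual run, the expected size of $S$ is at most $2\delta M$. The audit occurs only if more than $M/2$ actions become stale. Its expected cost is therefore at most
$$
\delta L^{O(1)}\sum_{a\in C}\E\big[N\Gamma\,1\{a\text{ becomes stale}\}\big].
$$
Inequalities \eqref{eq:stale} and \eqref{eq:fresh} give the required bound.

\paragraph{Restarts.} Fix a typical $\mu$. A drawn mean exceeds $x_\ell$ with probability $O(\delta M2^{-\ell})=O(\delta L)$. Only $O(L)$ real means in $C$ are at least $x_\ell$, so $S$ contains one with probability $O(\delta L)$. An attempt therefore aborts with probability $O(\delta L)+e^{-\Omega(L)}$.

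Given $\mu$, the attempts are independent and identically distributed. By Wald's identity, their total expected regret is at most $1+O(\delta L)+e^{-\Omega(L)}$ times that of one attempt. Integrating over $\mu$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:beta}}\label{app:beta}
We first prove the version with additive error $\eta$. Let $L$ be a large constant multiple of $\ln(knN_{\max}/\eta)$, so that all negligible terms below total at most $\eta$.

\paragraph{Discarding actions.} Let $y=\max_a(\nu_a-4L\sigma_a)$, attained by action $b$. Discard every action with $\nu_a+4L\sigma_a<y$. By \eqref{eq:tail} and \eqref{eq:core}, all discarded actions are worse than $b$, except with negligible probability. Any policy can simulate them from their priors and play $b$ in their place. Discarding them therefore changes both the optimum and the regret of our policy negligibly.

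\paragraph{Forming classes.} For each remaining action, $e_a=N_a(\nu_a-y)$ satisfies $|e_a|\le4L\sqrt{v_a}$. Partition these actions according to:
\begin{itemize}
\item the integer $i=\lfloor\log_2v_a\rfloor$;
\item the cell containing $\ln N_a$ in a grid of width $1/(400L^2)$;
\item the cell containing $e_a$ in a grid of width $2^{i/2}/(48L)$.
\end{itemize}
This gives $O(L^6)$ classes. Fix a class, and pick a representative with parameters $\alpha,N,\nu,v,e$. For a member $a$, let $(t,s)=(N_a-N,\alpha_a-\alpha)$. Since $s-t\nu=e_a-e+t(y-\nu)$, the representative's norm satisfies
$$
\|(t,s)\|\le25L|t|/N+6|e_a-e|/\sqrt v\le1/(4L).
$$
By \eqref{eq:lik} and \eqref{eq:tail}, the prior $P_a$ has mass at most
$$
2\,\E\big[e^{K(\theta)/2}\,1\{K(\theta)>L\}\big]\le8e^{-L/2}
$$
outside the representative's core. Conditioning on this core changes the Bayes regret of every policy negligibly. By \eqref{eq:lik}, the conditioned priors have densities in $[1/2,2]$ relative to the representative's $\rho$.

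\paragraph{Rounding.} Leave classes with fewer than $2L$ actions unchanged. In every other class, split the points $(t,s)$ into $O(\delta^{-2})$ sets of diameter at most $\delta/(4L)$. Give all actions in a set the prior of one of its members. By \eqref{eq:lik}, the conditioned original and rounded priors have density ratios in $[1-\delta,1+\delta]$, in both directions.

Take $\delta=\eps L^{-c-7}$, with $c$ from Lemma \ref{lem:transfer}. Applying that lemma to one class at a time transfers a policy between the original and rounded instances, in either direction, at a factor
$$
(1+\delta L^c)^{O(L^6)}=1+O(\eps).
$$
One direction shows that the rounded optimum is at most $(1+O(\eps))\BR^\star$, up to a negligible term. The rounded instance has $G=(L/\eps)^{O(1)}$ distinct priors, so Theorem \ref{thm:main} approximates its optimum in time $\poly(k,n)(k+1)^{GD}$. The other direction transfers the resulting policy back to the original instance. This proves the claim for real parameters.

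\paragraph{Removing the additive term.} Suppose that the parameters are integers, and let $N_+=N_{\max}+n$. At any posterior, let $g=\E[\mu_\star]-\max_a\nu_a$, and let $d$ be the difference between the two largest posterior means. The value of $g$ is the integral of a polynomial, and can be computed in time $\poly(k,N_+)$. Set $g_0=1/(60nN_+^2)$.

We claim that the greedy action is optimal whenever $g<g_0$. If two leading actions $a$ and $b$ were tied, Jensen's inequality and \eqref{eq:mass} would give
$$
g\ge\E(\mu_b-\mu_a)_+\ge\E(\mu_b-\nu_b)_+\ge1/(60N_+).
$$
Hence $d>0$, and integrality gives $d\ge N_+^{-2}>ng$. Playing the greedy action until the end has regret at most $ng$. Any other action costs at least $d$ immediately, which proves the claim.

Our policy therefore plays greedily while $g<g_0$. When $g\ge g_0$ first holds, the optimal remaining regret is at least $g_0$. The policy then applies the additive version to the current posterior and remaining horizon, with $\eta=\eps g_0$, or plays greedily if only one round remains. Its remaining regret is at most $1+2\eps$ times the optimum, and all its earlier decisions were optimal. Rescaling $\eps$ completes the proof. \qed

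\end{document}
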